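# A Short Energy Proof of the Scale Free Bound for Mass Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pates and Yamamoto showed that when identical masses are linked by an impedance of a certain canonical form, the transfer function from a disturbance to the first intermass displacement obeys an explicit $\mathscr H_\infty$ bound that does not depend on the number of masses. We prove their theorem in full from two telescoping sums, the Cauchy–Schwarz inequality and the AM–GM inequality. Stability follows from the same estimate. The argument also gives a pointwise bound for general impedances, valid off the critical interval, which is strictly smaller than theirs at every non-real value of the chain parameter.

## I. Introduction

Consider $N$ identical masses $m$ in a row, with displacements $x_1,\dots,x_N$. An impedance $Z(s)$ joins each mass to the next, and joins the first to a movable point $x_0$. With the chain parameter $h(s):=sZ(s)m$, the transfer function $F_N:=(x_0-x_1)/x_0$ satisfies the recursion of Yamamoto and Smith [1]:

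$$
F_{N+1}(s)=\frac{F_N(s)+h(s)}{F_N(s)+h(s)+1},\qquad F_0(s)=0. \tag{1}
$$

Pates and Yamamoto [2, Theorem 1] proved that for $a>0$ and

$$
h(s)=\frac{a^2s^2}{(1-a)s^2+2s+1}, \tag{2}
$$

every $F_N$ has $\mathscr H_\infty$ norm at most $a$. The purpose of this paper is to give a short, self-contained proof of that result.

Bounds of this kind are called *scale free*. They certify one design for every length of chain, whereas global performance measures can deteriorate without limit as a chain grows [3]. Uniform boundedness of $F_N$ for a class of passive impedances was shown in [1], by estimating a closed form solution of (1). The explicit constant in [2] was obtained by trapping $F_N(j\omega)$ in a frequency dependent disc, whose invariance is checked through a matrix inequality. Stability is treated there separately, using a theorem from [1]. The later paper [4] gives lower bounds and an integral relation for the same transfer functions. We know of no proof of the bound for (2) other than the one in [2].

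Our approach is to sum along the whole chain first, and bring in (2) only at the end. The ingredients are classical:

- The first sum is the complex power balance of a network, an instance of Tellegen's theorem [5].
- The second is a discrete version of the Agmon-type inequality $|u(0)|^2\le 2\|u\|_2\|u'\|_2$ on a half line.
- Taking a real part of the power balance is how passive impedances are shown to be positive real [6].

What we add is the observation that these combine to give exactly the constant $a$. Everything needed is derived in Section II. Section III compares the two proofs and treats general impedances.

## Notation

We write $\mathbb C_+$ for the set $\operatorname{Re}s>0$, $j$ for the imaginary unit, and $\bar z$ for the conjugate of $z$. A real rational function $G$ belongs to $\mathscr{RH}_\infty$ if $\|G\|_\infty:=\sup_{s\in\mathbb C_+}|G(s)|$ is finite.

## II. Results

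The following is the theorem of [2], with the stability assertion made explicit.

**Theorem 1.** *Let $a>0$, let $h$ be given by (2), and let $F_N$ be given by (1). Then every $F_N$ lies in $\mathscr{RH}_\infty$, and*

$$
\sup_{N\in\mathbb N}\|F_N\|_\infty\le a.
$$

*Proof.* We derive two relations that hold for any nonzero value of $h$, and then substitute (2).

Clearing denominators in (1) gives $F_N=p_N/q_N$, where

$$
p_i=p_{i-1}+hq_{i-1},\qquad q_i=q_{i-1}+p_i,\qquad p_0=0,\quad q_0=1. \tag{3}
$$

No $q_i$ vanishes identically, since $q_i(0)=1$. Fix $N$, and evaluate everything at a point $s\in\mathbb C_+$ that is neither a pole of $h$ nor a zero of $q_N$. Note that $h(s)\ne0$. With $e_i:=p_i-p_{i-1}=hq_{i-1}$, we have

$$
\begin{aligned}
\bar p_iq_i-\bar p_{i-1}q_{i-1}&=\bar p_i(q_i-q_{i-1})+\bar e_iq_{i-1}=|p_i|^2+|e_i|^2/h,\\
|p_i|^2-|p_{i-1}|^2&=|p_i|^2-|p_i-e_i|^2=2\operatorname{Re}(\bar p_ie_i)-|e_i|^2 .
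\end{aligned}
$$

Put $P:=\sum_{i=1}^N|p_i|^2$ and $E:=\sum_{i=1}^N|e_i|^2$. Summing both lines, and applying Cauchy–Schwarz to the second, gives

$$
\bar p_Nq_N=P+\frac Eh,\qquad\qquad |p_N|^2\le 2\sqrt{PE}-E. \tag{4}
$$

Now let $w:=1+1/s$. Then $|w|\ge\operatorname{Re}w\ge1$, and (2) reads $a^2/h=w^2-a$. Hence

$$
\begin{aligned}
a\left|P+\frac Eh\right|
&\ge\operatorname{Re}\left[\frac{\bar w}{|w|}\left(aP+\frac{w^2E}{a}-E\right)\right]\\
&=(\operatorname{Re}w)\left(\frac{aP}{|w|}+\frac{|w|E}{a}-\frac{E}{|w|}\right)\\
&\ge(\operatorname{Re}w)\left(2\sqrt{PE}-E\right),
\end{aligned} \tag{5}
$$

where the last step uses AM–GM on the first two terms and $|w|\ge1$ on the third.

By (4) and (5), $a|p_N||q_N|\ge|p_N|^2$, so $|F_N(s)|\le a$. Only finitely many points of $\mathbb C_+$ were excluded. A rational function is unbounded near a pole, so $F_N$ has no pole in the closed right half plane or at infinity, and the bound extends to the excluded points by continuity. ∎

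## III. Discussion

### A. Why is this proof simpler?

*1) The quantities are those of the chain.* The recursion (3) is the equation of motion, read from the free end with $x_N=1$. Thus $q_i=x_{N-i}$, the $p_i$ are the intermass displacements, and the $e_i$ are proportional to the net forces on the masses. In (4) a chain of any length is summarised by two nonnegative numbers, and $N$ plays no further part.

The role of the canonical form is also visible. Multiplying by $\bar w$ gives $1$ and $w^2$ the real parts $\operatorname{Re}w$ and $|w|^2\operatorname{Re}w$. This puts reciprocal weights on $P$ and $E$ in (5), and AM–GM removes them.

*2) No invariant set has to be found.* The proof in [2] starts from the induction hypothesis

$$
\left|\frac2aF_N(j\omega)-\sqrt{\frac{j\omega-1}{j\omega+1}}\right|\le1. \tag{6}
$$

It reduces the induction step to the semidefiniteness of a $2\times2$ Hermitian matrix depending on $a$ and $\omega$. The entries are computed with a trigonometric substitution, and the sign is decided by a Schur complement. None of these steps is needed above.

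The disc (6) can instead be read off afterwards. Keeping the real part in the first line of (5), and dividing by $|q_N|^2$, gives

$$
|F_N|^2\le \frac{a}{|w|}\operatorname{Re}(wF_N),
\qquad\text{that is,}\qquad
\left|\frac2aF_N-\frac{\bar w}{|w|}\right|\le1 .
$$

Letting $s\to j\omega\ne0$ yields (6).

*3) Stability needs no separate theorem.* An estimate on the imaginary axis does not exclude poles in $\mathbb C_+$. The proof in [2] therefore also uses that $h$ avoids $(-4,0)$ on the closed right half plane, and that the roots of $q_N$, as a polynomial in $h$, lie in that interval [1, Theorem 1]. Since (5) holds inside $\mathbb C_+$, we use neither fact.

### B. What does the proof give for other impedances?

For design purposes, [2] bounds $|F_N(s)|$ for a general $h$ by $f(h(s))$. Here $f(z)$ is the least $a>0$ for which the function (2) takes the value $z$ at some $s=j\omega$, with $\omega\in\mathbb R\cup\{\infty\}$. That paper asks how its proof might be refined to make this bound less conservative. Because (4) does not depend on the canonical form, it supplies one such refinement.

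**Corollary 1.** *For $z\in\mathbb C\setminus[-4,0]$, define*

$$
\varphi(z):=\max_{0\le t\le2}\frac{t(2-t)}{|1+t^2/z|}.
$$

*Let $h$ be any real rational function, and let $s$ be a point with $h(s)\in\mathbb C\setminus[-4,0]$. Then*

$$
\sup_{N\in\mathbb N}|F_N(s)|\le\varphi(h(s)).
$$

*Moreover $\varphi(z)\le f(z)$ on $\mathbb C\setminus[-4,0]$, with strict inequality whenever $z$ is not real.*

*Proof.* Let $z=h(s)$ and $N\ge1$. Since $p_1=e_1=z\ne0$, both $P$ and $E$ are positive. With $t:=\sqrt{E/P}$, the relations (4) become

$$
\bar p_Nq_N=P\,(1+t^2/z),\qquad |p_N|^2\le P\,t(2-t).
$$

The second forces $t\le2$. As $z\notin[-4,0]$, the first then shows that $p_N$ and $q_N$ are nonzero. Dividing the second by the modulus of the first gives $|F_N(s)|\le\varphi(z)$.

For the comparison, let $z\in\mathbb C\setminus[-4,0]$, and let $a=f(z)$ be attained at the frequency $\omega$. Then $\omega\neq0$ because $z\ne0$. Put $w=1+1/(j\omega)$, or $w=1$ if $\omega=\infty$, so that $a^2/z=w^2-a$ and $\operatorname{Re}w=1$. The calculation (5) is valid for arbitrary $P,E\ge0$. Taking $P=1$ and $E=t^2$ gives

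$$
a\,|1+t^2/z|\ge t(2-t)\qquad(0\le t\le 2),
$$

so $\varphi(z)\le a$. If $z$ is not real then $|w|>1$, and the last step of (5) is strict for every $t>0$. The maximum defining $\varphi(z)$ is attained at some $t>0$, so $\varphi(z)<a$. ∎

We do not claim that $\varphi(h(s))$ is the exact value of $\sup_N|F_N(s)|$ in general.

## IV. Conclusion

For the canonical form (2), the scale free bound of Pates and Yamamoto follows from a power balance, an estimate of the end displacement, and AM–GM. The argument covers every $a>0$ and every chain length, and proves stability along with the bound. For other impedances, the same two sums give a pointwise bound off $[-4,0]$ that is never larger than the one in [2], and is smaller wherever $h(s)$ is not real.
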